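# The discrete random energy model and the ground states of random MAX-K-SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider random K-SAT with $N$ variables and $c2^KN$ clauses, where $c>\log 2$ and $K\ge K_0(c)$ are fixed, so that the formula is unsatisfiable. We prove that the energies of the valleys, measured from the ground state, converge to those of the discrete random energy model with a uniformly distributed phase. The number of optimal valleys follows a logarithmic series law, the backbone is not self-averaging, and the ground state energy is given by the one step formula of Mézard and Zecchina. The entropies of the optimal valleys differ by at least order $\sqrt N$. One valley contains almost all optimal assignments, and the uniform measure on these assignments is replica symmetric, as Krzakala and Martin predicted for systems with discrete energies.

## 1. Introduction

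The one step replica symmetry breaking (1RSB) theory of random optimization problems [2, 3] starts from a hypothesis on the energy landscape. Good configurations are grouped into distant valleys, whose energies form a Poisson process with an exponential density. When the cost is an integer, this process must live on a lattice.

Derrida and Mottishaw [1] solved the simplest such system, the discrete random energy model (DREM). They found that its overlaps differ from Parisi's and depend periodically on a phase that turns with the system size. They asked whether something similar happens in models such as K-SAT. There is a reason to doubt it. Krzakala and Martin [4] (see also [5]) argued that valleys of equal energy should have entropies differing by order $\sqrt N$, so that the overlap becomes trivial at zero temperature. We show here that in unsatisfiable K-SAT, with $K$ large and fixed, both pictures hold: the first for the valleys and the second for the assignments.

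For large $K$, the 1RSB value $2^K\log2-O(1)$ of the satisfiability threshold was proved by Ding, Sly and Sun [6]. The 1RSB structure of solutions was established for regular NAE-SAT by Nam, Sly and Sohn [7]. Above the threshold, the ground state energy per variable converges [8], is known up to an error exponentially small in $K$ [9], and is bounded below by the 1RSB expression [10]. The recently proved Mézard–Parisi formula [11] gives the free energy as an infimum over arbitrarily many steps. It does not say how many are needed, and in regular MAX-NAE-SAT one step is insufficient beyond densities of order $4^K/K^3$ [12]. To our knowledge, neither the exactness of one step nor the law of the lowest levels was known for MAX-K-SAT.

A formula $\Phi(N,M)$ has $M$ clauses, each made of $K$ independent uniform literals on $N$ variables. The energy of $\sigma\in\{\pm1\}^N$ is $H(\sigma)=\sum_CH_C(\sigma)$, where $H_C$ indicates that clause $C$ is violated. We write $E_0=\min H$. Throughout,
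$$c>\log 2,\qquad K\ge K_0(c)\text{ is fixed},\qquad N\to\infty,\qquad M/N\to\alpha=c2^K. \tag{1}$$
Define $y_*>0$ and $u=e^{-y_*}$ by
$$c\,(1-u-uy_*)=\log 2, \tag{2}$$
and put $\kappa=\min\{1/10,\ c(1-\sqrt u)^2/(4+4y_*)\}$ and $\epsilon=e^{-\kappa K}$.

Call $\sigma$ *low* if $H(\sigma)\le(cu+2^{-K/3})N$. We will see that, with high probability (w.h.p.), all configurations of energy $E_0+o(N)$ are low. Moreover the low configurations split into classes of Hamming diameter at most $\epsilon N$, at mutual distances within $\epsilon N$ of $N/2$. These classes are the *valleys*.

A valley $a$ has a minimal energy $E_a$, a set of minimizers $\Omega_a$ and a *level* $\nu_a=E_a-E_0$. Let $m_\nu$ be the number of valleys of level $\nu$, and let $n(\ell)=m_0+\dots+m_\ell$. The *backbone* [13] is the set of variables that take the same value in all ground states.

The DREM enters through the following law $\mathbb P_y$. Take a phase $\theta$ uniform in $[0,1]$. Put independent Poisson numbers of points, with means $e^{y(j-\theta)}$, on the integers $j$, and translate the lowest point to $0$. This is the Poisson DREM of [1] with $\beta_c=y$, except that there the phase is a deterministic function of $N$.

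The parameter $y$ is fixed by the cavity equations of [3]. Call a law $\pi$ on $[0,1]$ *admissible* if
$$\tfrac{1-\epsilon}2\le\int\eta\,d\pi\le\tfrac12,\qquad \int\eta^2\,d\pi\le\tfrac13 .$$
A *star* consists of two independent families $\mathcal C_+,\mathcal C_-$, each containing a Poisson$(K\alpha/2)$ number of clauses. Each clause carries a product $p_C$ of $K-1$ independent samples from $\pi$. Let $w_\pm$ be the sum over $\mathcal C_\pm$ of independent Bernoulli$(p_C)$ variables, and let $\mathsf E$ average over these Bernoulli variables only. With $b=1-e^{-y}$, set
$$z=\mathsf E\,e^{-y\min(w_+,w_-)},\qquad \hat\eta=\frac1z\,\mathsf E\big[e^{-yw_-};\,w_+>w_-\big], \tag{3}$$
$$\Gamma(y,\pi)=-\mathbb E\log z+(K-1)\alpha\,\mathbb E\log(1-b\,\eta_1\cdots\eta_K), \tag{4}$$
where the $\eta_j$ are independent with law $\pi$.

**Theorem 1.** *Assume (1). There is exactly one pair $(y,\pi)$, with $y\in[y_*/2,2y_*]$ and $\pi$ admissible, such that $\hat\eta$ has law $\pi$ and $y\,\partial_y\Gamma=\Gamma$. The difference $y-y_*$ is exponentially small in $K$. Moreover:*

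*(a) The sequence $(m_\nu)_{\nu\ge0}$ converges in finite-dimensional distributions to $\mathbb P_y$. In particular*
$$\mathbb P(m_0=g)\to\frac{(1-e^{-y})^g}{g\,y},\qquad g=1,2,\dots \tag{5}$$

*(b) The fraction of variables in the backbone converges in law to the non-constant variable $2\int\eta^g\,d\pi$, where $g$ has the law (5).*

*(c) $E_0/N\to\Gamma(y,\pi)/y$ in probability.*

Let $\langle\cdot\rangle$ denote the uniform average over ground states, and let $R_{12}=\sigma^1\cdot\sigma^2/N$ be the overlap of two independent ones.

**Theorem 2.** *Assume (1). For every $\ell$,*
$$\lim_{\delta\to0}\limsup_{N\to\infty}\ \mathbb P\Big(\exists\,a\ne a':\ \nu_a,\nu_{a'}\le\ell,\ \Big|\log\frac{|\Omega_a|}{|\Omega_{a'}|}\Big|\le\delta\sqrt N\Big)=0. \tag{6}$$
*W.h.p. one valley contains a fraction $1-o(1)$ of the ground states. In probability,*
$$\frac1{N^2}\sum_{i,j}\big|\langle\sigma_i\sigma_j\rangle-\langle\sigma_i\rangle\langle\sigma_j\rangle\big|\to0,\qquad \big\langle(R_{12}-\langle R_{12}\rangle)^2\big\rangle\to0. \tag{7}$$

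Section 2 shows that valleys are few and that their excitations are local. Section 3 observes that a random formula contains chains of clauses that act as very long clauses. These shift the valleys independently of one another, which forces the DREM law. Section 4 identifies the parameters and Section 5 compares the entropies. No perturbation is added to the energy.

## 2. How to count the valleys

In this section we show that valleys exist, that their number grows at most exponentially with the level, and that the costs of fixing distant variables add up.

Constants in $O(\cdot)$ depend only on $c$. We write $\delta_K$ for any quantity bounded by $e^{-\kappa'K}$, for some $\kappa'(c)>0$ and all large $K$. We write $D(\sigma,\tau)$ for the set where $\sigma$ and $\tau$ differ, and $\sigma^B$ for $\sigma$ flipped on $B$.

### 2.1 First moment estimates

These estimates follow the pattern of the clustering and frozen core arguments of [14]. Given $\sigma$, call a clause *$U$-active* if it has a literal on a variable of $U$ and all its literals outside $U$ are false under $\sigma$.

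**Proposition 3.** *Outside an event of probability exponentially small in $N$:*

*(i) Two low configurations are at distance at most $\epsilon N$, or within $\epsilon N$ of $N/2$.*

*(ii) For every valley $a$ and every $\sigma\in a$ there is a set $S$ with $|S|\le\epsilon N$, having at most $K^2\epsilon N$ active clauses, such that*
$$H(\tau)\ge E_a+\kappa K\,|D(\sigma,\tau)\setminus S|\qquad\text{for all }\tau\in a. \tag{8}$$

*In addition, $|E_0/N-cu|\le\frac122^{-K/3}$ w.h.p.*

*Proof.* We use $\mathbb E\prod_CW(C)\le\exp(M\,\mathbb E(W-1))$ for nonnegative clause weights $W$. By (2), the weight $e^{-y_*H_C}$ gives the lower bound on $E_0$.

The upper bound follows from the theorem of Achlioptas, Naor and Peres [9]. It states that, for $p\in(0,1]$, w.h.p. some assignment violates at most a fraction $(1-p)2^{-K}$ of the clauses, provided
$$\alpha<\big(1-O(K2^{-K/2})\big)\frac{2^K\log2}{p+(1-p)\log(1-p)}.$$
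We apply it with $1-p=u+O(K2^{-K/2})$.

(i) Two configurations at distance $xN$ both violate a clause with probability $2^{-K}(1-x)^K$. Let $h$ be the binary entropy. Use the weight $e^{-s(H_C(\sigma)+H_C(\tau))}$ with $s=y_*/2$ and with $s=y_*$. The exponential rate of the expected number of low pairs is then at most each of
$$h(x)-c(1-\sqrt u)^2\big(1-(1-x)^K\big)+y_*2^{-K/3},$$
$$h(x)-\log2+c(1-u)^2(1-x)^K+2y_*2^{-K/3}.$$
The first is negative on $[\epsilon,K^{-1/2}]$, because $1-(1-x)^K\ge\frac12\min(Kx,1)$ and $h(x)\le x\log(e/x)$. The second is negative when $x\ge K^{-1/2}$ and $|x-\frac12|\ge\epsilon$, because $h(x)\le\log2-2(x-\frac12)^2$.

(ii) Define $\Psi(U)=\sum_C\psi_C(U)$ as follows:

- $\psi_C=0$ if $C$ is not $U$-active;
- $\psi_C=1$ if $C$ is active, has exactly one literal in $U$, and that literal is true;
- $\psi_C=-j$ otherwise, where $j\ge1$ is the number of its literals in $U$.

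For $|U|=xN$ with $x\le2\epsilon$,
$$2^K\,\mathbb E\big(e^{-y_*H_C-y_*\psi_C/2}-1\big)=-(1-u)-Kx(1-\sqrt u)^2+O(K^2x^2).$$
So the expected number of pairs $(\sigma,U)$ with $\sigma$ low and $\Psi(U)\le\kappa K|U|$ has rate at most
$$h(x)+\tfrac12y_*\kappa Kx-cKx(1-\sqrt u)^2+O(K^2x^2)+y_*2^{-K/3}.$$
This is negative for $x\in[\epsilon,2\epsilon]$. Let $S$ minimize $\Psi(U)-\kappa K|U|$ over $|U|\le2\epsilon N$. Comparison with the empty set gives $|S|<\epsilon N$.

Now take $\tau\in a$ and $U=S\cup D(\sigma,\tau)$. Let $\tau'$ equal $\tau$ on $S$ and $\sigma$ elsewhere. Every clause satisfies
$$H_C(\tau)-H_C(\tau')\ge\psi_C(U)-\psi_C(S).$$
Indeed, both sides vanish if $C$ misses $U\setminus S$ or is not $U$-active. Otherwise they are equal if $C$ has one literal in $U$, and the right side is at most $-1$ if it has more. Summing over $C$ gives $H(\tau)-H(\tau')\ge\kappa K|U\setminus S|$. Thus $\tau'$ is low and lies in $a$, and (8) follows.

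Finally, a clause is active for a given set of size at most $\epsilon N$ with probability $O(K\epsilon)2^{-K}$. Multiply the weight $e^{-y_*H_C}$ by $e$ on active clauses. The rate for having more than $K^2\epsilon N$ of them is at most $h(\epsilon)+O(K\epsilon)+y_*2^{-K/3}-K^2\epsilon<0$. ∎

A variable is *frozen* in $a$ if it is constant on $\Omega_a$. By (8), at least $(1-\epsilon)N$ variables are frozen.

Configurations that are not low lie an amount of order $N$ above $E_0$. Valleys of bounded level therefore keep their identity when boundedly many clauses or variables are added or removed. We use this without further comment.

### 2.2 The number of valleys

**Lemma 4.** *With $y_1=20/u$, every integer $L\ge1$ satisfies*
$$\limsup_N\mathbb P\big(n(L)\ge e^{y_1L}\big)\le2e^{-L}.$$

*Proof.* Add $k=\lceil10\cdot2^KL/u\rceil$ random clauses, and let $\Delta$ be the increase of $E_0$. Pick a uniform ground state of the enlarged formula. Then $\Delta$ is at least the number of new clauses it violates. Given the new ground state energy, this number is hypergeometric, with mean w.h.p. at least $5L$. Chernoff's bound gives $\mathbb P(\Delta\le L)\le e^{-2L}+o(1)$.

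Conversely, suppose $n(L)\ge e^{y_1L}$, and choose one minimizer in each of these valleys. Let $X$ count those that satisfy all the new clauses. Each does so with probability at least $e^{-y_1L}$, so $\mathbb EX\ge1$. Two of them violate the same clause with probability at most $3^{-K}$. Hence, given the old formula,
$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le1+e^{2k3^{-K}}\le2e^L.$$
So $X>0$, and therefore $\Delta\le L$, with conditional probability at least $e^{-L}/2$. ∎

### 2.3 Excitations inside a valley

Let $D=D(\sigma,\tau)$, and join two variables of $D$ when they occur in a common $D$-active clause. This splits $D$ into *components*, as in disagreement percolation [15]. Each clause that meets $D$ is either satisfied outside $D$ or meets only one component. Therefore
$$H(\sigma^{B_1\cup\dots\cup B_k})-H(\sigma)=\sum_{j}\big(H(\sigma^{B_j})-H(\sigma)\big) \tag{9}$$
for distinct components $B_j$. If $\sigma\in\Omega_a$ and $\tau\in a$, every term is nonnegative, since $\sigma^{B_j}$ is either in $a$ or not low.

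Call a variable $i$ *$(\ell,L)$-local* if the following holds. Whenever $\sigma,\tau$ lie in the same valley, have energies at most $E_0+\ell$ and differ at $i$, the component of $i$ stays at graph distance less than $L$ from $i$.

**Lemma 5.** *For $L\ge\max(\ell,1)$, a given variable fails to be $(\ell,L)$-local with probability at most $3e^{-L}+o(1)$.*

*Proof.* We may assume that the radius $L$ neighbourhood of $i$ is a tree. By Lemma 4 we may also assume $n(3L)\le e^{3y_1L}$.

If $\sigma,\tau$ witness a failure, there is a path of $L$ distinct $D$-active clauses starting at $i$. Each clause has an entrance variable and an exit variable in $D$, and $K-2$ side literals.

Delete these clauses to obtain $\Phi'$. Parts (i) and (ii) of Proposition 3 hold w.h.p. for all the polynomially many possible $\Phi'$. In $\Phi'$, the configurations $\sigma,\tau$ lie at most $2L$ above the ground state, and at most $n(3L)$ valleys reach that level. In each such valley fix $\sigma^a$ and its set $S$, as functions of $\Phi'$.

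Call an exit *exceptional* if its variable is outside $S$. Call a side literal *exceptional* if it is outside $S$ and true under $\sigma^a$. Exceptional positions carry distinct variables of
$$\big(D(\sigma^a,\sigma)\cup D(\sigma^a,\tau)\big)\setminus S.$$
By (8), their number $X$ is at most $4L/(\kappa K)$, that is, $\epsilon^X\ge e^{-4L}$.

There are at most $(MK^2)^L$ choices of clause indices, entrances and exits. Each entrance matches the preceding exit, or $i$, with probability $1/N$. Given $\Phi'$, the exits and side literals are independent and uniform, so
$$\mathbb E\epsilon^X\le(2\epsilon)^L(\tfrac12+2\epsilon)^{(K-2)L}.$$
The union bound and Markov's inequality give the total
$$\Big(\frac{MK^2}N\,e^{3y_1+4}\,2\epsilon\,(\tfrac12+2\epsilon)^{K-2}\Big)^L=\big(O(K^2\epsilon)\big)^L\le e^{-L}.\qquad∎$$

Let $h_a(i,s)=\min\{H(\tau):\tau\in a,\ \tau_i=s\}-E_a$ be the cost of fixing one variable.

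**Lemma 6.** *Fix $\ell,k$ and draw independent uniform variables $i_1,\dots,i_k$. W.h.p., for all valleys of level at most $\ell$ and all $s\in\{\pm1\}^k$,*
$$\min\{H(\tau):\tau\in a,\ \tau_{i_j}=s_j\text{ for all }j\}=E_a+\sum_jh_a(i_j,s_j). \tag{10}$$

*Proof.* Choose $\ell'$ and then $L$ large. With probability close to one, the $i_j$ have total degree at most $\ell'$, are $(\ell+\ell',L)$-local, lie at mutual distances above $2L+1$, and have radius $L$ balls of size $o(N)$. All the minima in (10) are then at most $E_0+\ell+\ell'$.

Fix $\sigma\in\Omega_a$. If $\tau$ attains the left side, the $i_j\in D(\sigma,\tau)$ lie in distinct components. So (9) gives the inequality $\ge$.

Conversely, for each $j$ with $s_j\ne\sigma_{i_j}$, take $\tau^j$ attaining $h_a(i_j,s_j)$. Let $B_j$ be the component of $i_j$ in $D(\sigma,\tau^j)$. Flipping $B_j$ costs at most $h_a(i_j,s_j)$, and no clause meets two of these sets. Flipping all of them gives $\le$. ∎

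## 3. From clauses to independent levels

Draw independent uniform literals, indexed by $j\ge1$. Put $\xi_{aj}=1$ if literal $j$ is frozen false in valley $a$, and $\xi_{aj}=0$ otherwise. The *landscape* is the point process $(\nu_a,\xi_a)_a$ on $\mathbb Z_{\ge0}\times\{0,1\}^{\mathbb N}$. We call $\xi_a$ the *mark* of $a$. This is a zero temperature version of the spin distributions of [16].

By Lemma 4 the landscapes are tight. Fix a subsequential limit. In it, $n(L)\le e^{y_1L}$ for all large $L$, by the Borel–Cantelli lemma.

Order the points by level, breaking ties at random. By de Finetti's theorem, the columns $(\xi_{aj})_a$ are i.i.d. given a $\sigma$-field $\mathcal T$ that contains the levels. Proposition 3 gives
$$q_a:=\mathbb P(\xi_{aj}=1\mid\mathcal T)\in\big[\tfrac{1-\epsilon}2,\tfrac12\big],\qquad \mathbb P(\xi_{aj}=\xi_{a'j}=1\mid\mathcal T)\le\tfrac13\quad(a\ne a'). \tag{11}$$

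In this section we show that such a limit is a mixture of marked DREMs and of one-point landscapes. The latter are excluded in Section 4.

### 3.1 Two invariance properties

We use three *gadgets*, each with its own private variables:

- an isolated variable;
- a *pendant clause*, whose first literal is a private variable, taken positively;
- a *chain* of $r\ge2$ clauses, with $r-1$ private variables, the $j$-th occurring positively in clause $j$ and negatively in clause $j+1$.

To attach a gadget to $\Phi(N,M)$, fill its remaining positions with independent uniform literals on the old variables. Then permute the variable names and the clauses at random.

If the gadget has $v$ variables and $m$ clauses, the result is within $o(1)$ of $\Phi(N+v,M+m)$ in total variation. To see this, note that the construction produces a uniform pair consisting of a formula and a copy of the gadget whose private variables occur nowhere else. The formula therefore has density $Y/\mathbb EY$, where $Y$ counts such copies. The clauses and private variables of a gadget form a tree, so $\mathbb EY$ is of order $N$. In $\mathbb EY^2$, disjoint pairs contribute $(1+o(1))(\mathbb EY)^2$ and overlapping pairs contribute at most order $N$. Hence $Y/\mathbb EY\to1$ in $L^2$.

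The first two gadgets change neither the levels nor the frozen status of old variables. So *bounded changes of $N$ and $M$ do not change the limit landscape*. It follows that the law of the limit is invariant under the two operations below. In each, the columns used are deleted and the lowest level is reset to $0$.

**(A) Adding a long clause.** For $R=r(K-2)+2$ with $r\ge1$, raise $\nu_a$ by $\Delta(\xi_a)=\xi_{a1}\cdots\xi_{aR}$.

**(B) Adding a variable.** Give $K-1$ fresh columns to each clause of a star. Let $w_\pm(\xi_a)$ count the clauses of $\mathcal C_\pm$ whose entries in row $a$ all equal $1$. Raise $\nu_a$ by $\Delta(\xi_a)=\min(w_+,w_-)$, and insert $\mathbf 1\{w_+>w_-\}$ as the new first column.

For (A), attach a chain, or an ordinary clause if $r=1$. Minimized over its private variables, a chain costs $1$ if its $R$ other literals are all false, and $0$ otherwise. This gives the stated shift. By (10), the frozen status of further random literals is w.h.p. unchanged.

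For (B), remove the last variable together with its clauses. The numbers of its positive and negative occurrences are asymptotically independent Poisson$(K\alpha/2)$. What remains is a uniform formula with boundedly changed parameters. By (10), setting the variable false costs $w_+$ in valley $a$ and setting it true costs $w_-$, while further random literals keep their status. The negation of the variable is frozen false exactly when $w_+>w_-$. By symmetry it can serve as the first sampled literal.

### 3.2 Long clauses act independently

We first show that all the $q_a$ are equal. Note that $q_a$ is the frequency of ones in $\xi_a$, so it is preserved by (A).

Apply (A) $k$ times. Given $\mathcal T$, the total shift $X_a$ is binomial with parameters $k$ and $q_a^R$. With $\gamma=y_1+1$,
$$\mathbb E\Big[\sum_ae^{-\gamma(\nu_a+X_a)+kq_a^R/2}\,\Big|\,\mathcal T\Big]\le\sum_ae^{-\gamma\nu_a}<\infty .$$
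So, with probability tending to one as $k\to\infty$, every $a$ satisfies $\nu_a+X_a\ge kq_a^R/(3\gamma)$.

Let $q=\inf_aq_a$. The law of large numbers, applied to one point with $q_a$ close to $q$, shows that the new minimum is at most $2kq^R$ with probability tending to one. Points within a fixed distance of that minimum then have $q_a\le(7\gamma)^{1/R}q$. By invariance this holds almost surely for all points of the original landscape. Letting $R\to\infty$ gives $q_a=q$.

Now fix $T>0$ and take $k=\lfloor Tq^{-R}\rfloor$. This choice preserves the law because $q$ is conserved. By (11), the probability that some clause hits two given points is at most $k3^{-R}$, which tends to $0$ as $R\to\infty$.

The shifts of finitely many points therefore converge to independent Poisson$(T)$ variables, independent of the levels and of the unused columns. Since shifts are nonnegative, only finitely many points affect the lowest levels. Thus *the landscape is invariant in law under independent Poisson$(T)$ shifts, followed by recentring*. Decorrelation by high powers was used in a Gaussian setting by Arguin and Aizenman [18].

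### 3.3 The invariant laws

Let $\mathbb P_{y,G}$ be the law $\mathbb P_y$ with i.i.d. marks of law $G$ attached. The next statement is a marked lattice version of the theorem of Ruzmaikina and Aizenman [17], and we follow their Poissonization idea. Lattice increments were also studied in [19], for configurations without coinciding points.

**Proposition 7.** *Consider a random marked configuration on $\mathbb Z_{\ge0}$, with lowest level $0$, finitely many points on each level, and marks in a compact metric space. Suppose its law is invariant under independent Poisson$(T)$ shifts followed by recentring, for every $T$. Then it is a mixture of one-point configurations and of laws $\mathbb P_{y,G}$ with $0<y<\infty$.*

*Proof.* The number of points is conserved, so we may condition on it. Finitely many points, if there are at least two, spread apart, which contradicts invariance. Suppose there are infinitely many.

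*Step 1: the position of the front.* Given the initial configuration $\omega$, let $\Lambda(\nu)$ be the mean number of shifted points at or below $\nu$. Let $\nu_T$ be the first integer with $\Lambda\ge1$, and let $\zeta_1\le\zeta_2\le\dots$ be the shifted positions. The law of $(\zeta_k-\zeta_1)_k$ does not depend on $T$.

Since $\mathbb P(\zeta_k<\nu_T\mid\omega)\le1/k$, the variable $\zeta_1-\nu_T$ is tight from below. So the number of points at or below $\nu_T+j$ is tight. By Chebyshev's inequality, $\Lambda(\nu_T+j)$ is tight as well.

Also $\mathbb P(\zeta_1\le\nu_T\mid\omega)\ge1-e^{-1}$. Given $k$, for large $j$ and most $\omega$ this yields $\mathbb P(\zeta_k\le\nu_T+j\mid\omega)\ge\frac12$. Then $\Lambda(\nu_T+j)\ge k/2$, and $\mathbb P(\zeta_1>\nu_T+j\mid\omega)\le e^{-k/2}$. So $\zeta_1-\nu_T$ is tight.

*Step 2: Poisson structure.* Let $P_T$ be the Poisson$(T)$ mass function and $k_a=\nu_T-\nu_a$. Since $\max P_T\to0$, the shifted points near $\nu_T$ are asymptotically a Poisson process given $\omega$. Its intensity at $\nu_T+j$ is $\sum_aP_T(k_a+j)\delta_{\xi_a}$.

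We have $P_T(k+1)/P_T(k)=T/(k+1)$. For large $T$, the terms with $k_a\le\delta T$ contribute at most $2\delta$ times the total intensity at $j+1$. Those with $k_a\ge T/\delta$ contribute at most $2\delta$ times that at $j-1$. For the others, $P_T(k_a+j)\sim P_T(k_a)(T/k_a)^j$ uniformly.

Hence the random measures
$$\sum_{k_a\ge1}P_T(k_a)\,\delta_{(\log(T/k_a),\,\xi_a)}$$
have a subsequential limit $A(dy,d\xi)$ in law. Our configuration is distributed as the recentred Poisson process with finite random intensities $\int e^{yj}A(dy,\cdot)$, $j\in\mathbb Z$.

Step 1 gives $A\ne0$. Since $\Lambda(\nu_T-1)<1$, the measure $A$ lives on $y>0$ and $\int(1-e^{-y})^{-1}dA<\infty$.

*Step 3: a single exponent.* Shift again, for a time $s$. Put $V(y)=(1-e^{-y})/y$, which is strictly decreasing. Choose $x_s$ so that
$$A_s=e^{y(x_s-sV(y))}A$$
has mass one. The new intensity at $j$ is $\int e^{y(j-x_s)}A_s(dy,\cdot)$.

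Let $\bar y$ be the supremum of the support of $A$ in $y$. For every $y'<\bar y$, the normalization bounds $x_s-sV(y')$ from above. By dominated convergence,
$$\int_{y\le y''}(1-e^{-y})^{-1}dA_s\to0\qquad\text{for every }y''<\bar y .$$

If $\bar y=\infty$, the mean number of points below $x_s$ stays bounded, while the intensity at $\lceil x_s\rceil+1$ diverges. This is incompatible with a fixed, locally finite law. So $\bar y<\infty$ almost surely.

Let $G_s$ be the mark marginal of $A_s$. On $j\le x_s+\ell$, the intensity differs from $e^{\bar y(j-x_s)}G_s$ by a vanishing total mass. Differentiating the normalization gives $\dot x_s\to V(\bar y)>0$, and
$$\|\dot G_s\|_{\rm TV}\le\int y\,|\dot x_s-V(y)|\,dA_s\to0 .$$
Take $s$ uniform in a long interval. Every limit law of $(\bar y,G_s,x_s\bmod1)$ is invariant under rotation of the last coordinate. So the phase is uniform and independent of the other two. ∎

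For a one-point landscape we set $y=0$ and let $G$ be the point mass at its mark. In all cases $y=\lim L^{-1}\log n(L)\le y_1$, and $G$ is the empirical law of the marks.

## 4. The cavity approach

At this stage $y$ and $G$ may be random and may depend on the subsequence. We now show that the limit is the one in Theorem 1.

The basic rule is that shifting each point by an integer $\Delta(\xi)$ changes the Poisson intensity according to
$$e^{y(j-\theta)}G(d\xi)\ \longrightarrow\ e^{y(j-\theta)}e^{-y\Delta(\xi)}G(d\xi). \tag{12}$$

### 4.1 The range of the parameter

Choose a valley $a$ of level $0$ uniformly. Let $\Delta_C$ be the decrease of its minimum when clause $C$ is deleted. Let $\Delta_i$ be the decrease when all clauses containing variable $i$ are deleted.

For the last clause or the last variable, this is the shift received under (A) with $R=K$, or under (B), by the point that ends up first. So by (12), for bounded continuous $f$,
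$$\lim_{L}\lim_N\ \mathbb E\Big[f\Big(\frac{\log n(L)}L\Big)\frac1M\sum_C\Delta_C\Big]=\mathbb E\Big[f(y)\frac{\int\Delta e^{-y\Delta}dG}{\int e^{-y\Delta}dG}\Big]. \tag{13}$$
The same holds for $N^{-1}\sum_i\Delta_i$, with $\Delta$ from (B).

Now $\Delta_C=1$ exactly when some element of $\Omega_a$ violates $C$, and $\Delta_C=0$ otherwise. By (8), such a clause is violated by a fixed $\sigma\in\Omega_a$ or is active for its set $S$. Hence $M^{-1}\sum_C\Delta_C\le(u+\delta_K)2^{-K}$ w.h.p.

By (11), the ratio in (13) has conditional mean at least $e^{-y}(1-\epsilon)^K2^{-K}$ given $y$. Therefore $e^{-y}\le u+\delta_K$. This excludes the one-point landscapes and gives
$$y\in J:=[y_*/2,\,y_1]\qquad\text{almost surely.}$$

### 4.2 Contraction of the cavity equations

Represent admissible laws by functions $\eta:[0,1]\to[0,1]$. Each of the $K-1$ slots of each clause in a star carries an independent uniform label, at which $\eta$ is evaluated. Different functions use the same star, and primes distinguish the resulting quantities.

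**Lemma 8.** *Let $y\in J$, let $\eta,\eta',\eta''$ be admissible, and put $d=\|\eta-\eta'\|_2$.*

*(i) $\mathbb E\big[(1+zz'/z''^2)(\hat\eta-\hat\eta')^2\big]\le\delta_Kd^2$ and $\mathbb E(\partial_y\hat\eta)^2\le\delta_K$.*

*(ii) The function $\Gamma-c(1-e^{-y})+\log2$ and its first two $y$-derivatives are bounded by $\delta_K$.*

*(iii) $\Gamma$ and $\partial_y\Gamma$ change by $O(K^3)d$ when $\eta$ is replaced by $\eta'$.*

*Proof.* Admissibility gives
$$\tfrac{K\alpha}2\,\mathbb Ep=cK+\delta_K,\qquad \mathbb Ep^2\le3^{1-K},$$
$$\|p-p'\|_1\le K2^{2-K}d,\qquad\|p-p'\|_2\le K3^{1-K/2}d. \tag{14}$$
In particular $K\alpha\,\mathbb Ep^2=\delta_K$.

Let $z_\pm=\prod_{\mathcal C_\pm}(1-bp_C)$, so that $\max z_\pm\le z\le z_++z_-$. Put
$$\chi=\tfrac12\log\frac{z_-}{z_+},\qquad s_1=\frac{\mathsf E[e^{-yw_-};\,w_-\ge w_+]}{\sqrt{z_+z_-}},\qquad s_2=\frac{\mathsf Ee^{-y\max(w_+,w_-)}}{\sqrt{z_+z_-}} .$$
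Then
$$\hat\eta=\frac{e^\chi-s_1}{2\cosh\chi-s_2},\qquad \frac z{\sqrt{z_+z_-}}=2\cosh\chi-s_2\ge e^{|\chi|}. \tag{15}$$
Since $0\le\hat\eta\le1$, this makes $\hat\eta$ Lipschitz in $(\chi,s_1,s_2)$, with an absolute constant.

The integrands in $s_1,s_2$ are at most $e^{-y(w_++w_-)/2}$. With $b_0=1-e^{-y/2}$ we have $(1-b_0p)^2=1-bp-b_0^2p(1-p)$. Therefore, for a constant $\beta=\beta(c)>0$,
$$s_k\le\Theta:=\exp\Big(-\beta\sum_Cp_C(1-p_C)\Big).$$
The same comparison gives $\partial s_k/\partial p_C=O(\Theta)$. It also bounds the first two $y$-derivatives of $s_k$ by $O\big(\Theta(1+\sum_Cp_C)^2\big)$.

Interpolating linearly between $p$ and $p'$, and using concavity of $p(1-p)$, we get
$$|\hat\eta-\hat\eta'|=O\Big(|\chi-\chi'|+(\Theta+\Theta')\sum_C|p_C-p_C'|\Big). \tag{16}$$

(i) The weight $1+zz'/z''^2$ is at most the sum of five products: $1$ and the four terms $z_\pm z'_\pm/(z_+''z_-'')$. Each has the form $\prod_C\gamma_C$, with $\gamma_C=1+O(p_C+p_C'+p_C'')$. Each has mean $1+\delta_K$, because the first order terms cancel by (14). Under such a weight the clauses still form a Poisson process, with intensity multiplied by $\gamma$.

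The quantity $\chi-\chi'$ is a sum of terms $O(|p_C-p'_C|)$, with opposite signs on the two families. Its variance under the weight is
$$O\big(K\alpha\|p-p'\|_2^2\big)=\delta_Kd^2.$$
Its mean vanishes when $\gamma=1$, so in general the mean is
$$O\big(K\alpha\|p-p'\|_2\,3^{-K/2}\big)=\delta_Kd.$$

For the second term of (16), absorb $\Theta^2$ or $\Theta'^2$ into the weight. The total mass becomes $\exp(-4\beta cK+\delta_K)$, and the intensity stays within a constant factor of the original. After normalization, the second moment of $\sum_C|p_C-p'_C|$ is $O(K^4d^2)$. This proves the first bound.

The variable $\chi$ and its first two $y$-derivatives are centred, with variance $O(K\alpha\,\mathbb Ep^2)=\delta_K$. The $s_k$ and their first two derivatives are $\delta_K$ in $L^2$, by the bounds involving $\Theta$. With (15) this proves the second bound.

(ii) The same estimates and (15) give
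$$\mathbb E\log z=\tfrac{K\alpha}2\mathbb E\log(1-bp)+\log2+\delta_K=-cKb+\log2+\delta_K,$$
together with two derivatives. The last term of (4) is likewise $-c(K-1)b+\delta_K$.

(iii) Changing one $p_C$ changes $z$ by at most a factor $e^y$, and $0\le-\partial_y\log z\le\sum_Cp_C$. Since $z$ and $\partial_yz$ are affine in each $p_C$, the $p_C$-derivatives of $\log z$ and $\partial_y\log z$ are $O(1+\sum_Cp_C)$. Interpolation and (14) give the bound $O(K^3)d$. The last term of (4) contributes $O(K^2)d$. ∎

Call $(y,\pi)$ a *fixed point* if $y\in J$, $\pi$ is admissible and $\hat\eta$ has law $\pi$. For two fixed points, part (i) with an optimal coupling bounds their Wasserstein distance:
$$W_2(\pi,\pi')\le\delta_K|y-y'|.$$
So $y$ determines $\pi$.

By (ii), $\partial_y^2\Gamma=-ce^{-y}+\delta_K$. By (iii), the change of $\pi$ contributes only $\delta_K|y-y'|$ to the change of $\Gamma$ or $\partial_y\Gamma$. Hence
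$$\partial_y\Gamma\ \text{ and }\ y\,\partial_y\Gamma-\Gamma\ \text{ are strictly decreasing in }y\text{ on the set of fixed points.} \tag{17}$$

### 4.3 One step is enough

Given $y$, the array $(\xi_{aj})$ is exchangeable in its rows and in its columns. By the Aldous–Hoover theorem [20] there is a random family of functions $(\eta_t)_{t\in[0,1]}$ such that, with independent uniform labels $v_j$,
$$G=\int_0^1\bigotimes_j\mathrm{Bernoulli}\big(\eta_t(v_j)\big)\,dt .$$
By (11), $\int\eta_t=q$ and $\int\eta_t\eta_{t'}\le\frac13$ for almost all $t,t'$. Separability of $L^2$ extends the second bound to $t'=t$. So almost every $\eta_t$ is admissible.

By (12), operation (B) turns $G$ into
$$\hat G=\int_0^1\frac{z_t}{\int z}\ \mathrm{Bernoulli}(\hat\eta_t)\otimes\bigotimes_j\mathrm{Bernoulli}\big(\eta_t(v_j)\big)\,dt,$$
and $(y,\hat G)$ has the same law as $(y,G)$.

Consider the variance, under $G$, of the conditional probability $G(\xi_1=1\mid\xi_2,\xi_3,\dots)$. Given the labels, the entries $\xi_2,\xi_3,\dots$ determine $\eta_t$ as an element of $L^2$, by the law of large numbers. By Lebesgue differentiation they almost surely determine its values at the other labels too. So the conditional probability equals $\eta_t(v_1)$ for $G$, and $\hat\eta_t$ for $\hat G$.

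Equating the two expected variances gives
$$\mathbb E\iint\|\eta_t-\eta_{t'}\|_2^2\,dt\,dt'=\mathbb E\iint\frac{z_tz_{t'}}{(\int z)^2}(\hat\eta_t-\hat\eta_{t'})^2\,dt\,dt' .$$
Jensen's inequality gives $(\int z)^{-2}\le\int z^{-2}$. By Lemma 8(i), the right side is then at most $\delta_K$ times the left. So $\eta_t$ does not depend on $t$.

Thus $G=\bigotimes_j\mathrm{Bernoulli}(\eta_j)$, where the $\eta_j$ are conditionally i.i.d. with a random admissible law $\pi$. Operation (B) preserves $y$ and the empirical law $\pi$. Conditioning on them shows that $(y,\pi)$ is almost surely a fixed point.

### 4.4 The ground state energy

Bayati, Gamarnik and Tetali [8] proved that $E_0/N$ converges in probability to a constant, which we call $e_0$. We first show that
$$\sum_i\Delta_i-(K-1)\sum_C\Delta_C=E_0+o(N)\qquad\text{in }L^1. \tag{18}$$

Fix $\sigma\in\Omega_a$, where $a$ is the valley chosen in Section 4.1. Let $h_{j\to C}\in\{0,1\}$ be the cost of fixing variable $j$ to $\sigma_j$ in this valley after $C$ is deleted. Lemma 6, applied to the formula without $C$, gives w.h.p.
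$$\Delta_C=H_C(\sigma)+\sum_{j\in C}h_{j\to C}.$$
Applied to the formula without $i$ and its clauses, it gives w.h.p.
$$\Delta_i=\sum_{C\ni i}\Big(H_C(\sigma)+\sum_{j\in C\setminus i}h_{j\to C}\Big).$$
The costs in the two formulas agree: by (10), restoring the clauses of $i$ other than $C$ does not change the cost of fixing $j\in C\setminus i$. Summing yields (18). The exceptional terms are bounded by a multiple of the degrees, which are uniformly integrable.

Insert (18) into (13). By (3) and (4),
$$e_0\,\mathbb Ef(y)=\mathbb E\big[f(y)\,\partial_y\Gamma(y,\pi)\big].$$
Since $\pi$ is a function of $y$, it follows that $\partial_y\Gamma(y,\pi)=e_0$ almost surely. By (17), $(y,\pi)$ is deterministic and does not depend on the subsequence. The landscape therefore converges whenever $M/N\to\alpha$. Lemma 8(ii) and $e_0=cu+\delta_K$ give $y=y_*+\delta_K$.

This proves the convergence in Theorem 1(a). If a level has intensity $\lambda$, the total intensity at or below it is $\lambda/b$. So
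$$\mathbb P_y(m_0=g)=\int_0^\infty e^{-\lambda/b}\,\frac{\lambda^g}{g!}\,\frac{d\lambda}{y\lambda}=\frac{b^g}{gy},$$
which is (5).

The backbone fraction is twice the frequency of columns that equal $1$ in all rows of level $0$. This gives (b). The limit is at least $1-\epsilon$ when $g=1$, and at most $2/3$ otherwise.

For (c) we use the increment scheme of [21]. Multiplying the intensity by $z$ moves the phase by $-y^{-1}\log z$. Because the phase is uniform, the mean position of the lowest point moves by exactly this amount. Adding a clause therefore raises $\mathbb EE_0$ by $f_C+o(1)$, where
$$f_C=-y^{-1}\mathbb E\log(1-b\eta_1\cdots\eta_K).$$
Adding a variable with its clauses raises it by $f_V+o(1)$, where $f_V=-y^{-1}\mathbb E\log z$.

Hence increasing $N$ by one at fixed $M$ changes $\mathbb EE_0$ by $f_V-K\alpha f_C+o(1)$. Summing along $M=\lfloor\alpha N\rfloor$ gives
$$e_0=f_V-(K-1)\alpha f_C=\Gamma(y,\pi)/y .$$
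Thus $y\,\partial_y\Gamma=\Gamma$, and (17) gives uniqueness. Theorem 1 is proved. ∎

## 5. Energy versus entropy

We now prove Theorem 2. Pendant clauses play no role in the energy, but they make entropy differences perform a random walk.

### 5.1 Different valleys

Let $\mathcal P$ be the set of pendant clauses. The ratio $|\mathcal P|/N$ tends to $\frac\alpha2e^{-K\alpha}$, which is positive and small.

Call $C\in\mathcal P$ *separating* for $a\ne a'$ if its last $K-1$ variables are frozen in both valleys, with different values for at least one of them. We claim that w.h.p., for every pair of valleys of level at most $\ell$, at least half of $\mathcal P$ is separating.

By the argument of Section 3.1, a formula with $k$ uniformly chosen pendant clauses is asymptotically the same as a formula to which $k$ such clauses have been attached. Attaching them changes neither levels nor frozen values. For a given pair, each fails to separate with probability at most
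$$2K\epsilon+(\tfrac12+\epsilon)^{K-1}\le\tfrac14,$$
independently of the others. So the probability that $n(\ell)\le n$ and the claim fails is at most $2^k\,n^2\,4^{-k}+o(1)$. Let $k\to\infty$ and then $n\to\infty$, using Lemma 4.

Now condition on everything except the signs of the last $K-1$ literals of the clauses in $\mathcal P$. These signs are independent and uniform. Let $H^\circ$ be the energy without these clauses and their private first variables. It is the minimum of $H$ over those variables.

On the event of Proposition 3, the valleys of level at most $\ell$ correspond to the connected components of $\{H^\circ\le E_0+\ell\}$ under steps of length at most $N/4$. These components, their sets of minimizers $\Omega_a^\circ$ and the separating clauses are all determined by the conditioning. Moreover
$$|\Omega_a|=\sum_{\sigma\in\Omega_a^\circ}\ \prod_{C\in\mathcal P}\Big(2-\mathbf 1\{\text{the last }K-1\text{ literals of }C\text{ are false}\}\Big).$$

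For a separating clause, the factor is constant on $\Omega_a^\circ$ and on $\Omega_{a'}^\circ$. It contributes $+1$ or $-1$ to $\log_2(|\Omega_a|/|\Omega_{a'}|)$, each with probability $2^{1-K}$, and $0$ otherwise.

Fix also the signs of the non-separating clauses. The logarithm is then a constant plus a sum of order $N$ independent copies of this step. By the central limit theorem, it lies in any given interval of length $O(\delta\sqrt N)$ with probability at most $C(K,c)\,\delta+o(1)$. A union bound over the tight number of pairs proves (6). Since $m_0$ is tight, one valley contains almost all ground states.

### 5.2 A single valley

Let $a$ have level $0$. Let $i$ be $(0,L)$-local, and let $j$ be at distance at least $L$ from $i$.

Suppose $\sigma,\tau\in\Omega_a$ differ at $i$, and let $B$ be the component of $i$. By (9), the costs of the components are nonnegative and sum to zero. So $\sigma^B$ and $\tau^B$ both lie in $\Omega_a$.

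The map $(\sigma,\tau)\mapsto(\sigma^B,\tau^B)$ is an involution that reverses the sign of $(\sigma_i-\tau_i)(\sigma_j-\tau_j)$. The covariance of $\sigma_i$ and $\sigma_j$ under the uniform measure on $\Omega_a$ is therefore exactly zero.

By Lemma 5, the expected fraction of pairs not covered by this argument is at most $3e^{-L}+o(1)$. Together with Section 5.1, this proves the first limit in (7). The second follows from
$$\big\langle(R_{12}-\langle R_{12}\rangle)^2\big\rangle=\frac1{N^2}\sum_{i,j}\big(\langle\sigma_i\sigma_j\rangle^2-\langle\sigma_i\rangle^2\langle\sigma_j\rangle^2\big).\qquad∎$$

## 6. Conclusion

In the regime (1), whether K-SAT behaves like the DREM depends on what is counted. Let $Y_k$, for $k\ge2$, be the probability that $k$ copies fall in the same valley. If the optimal *valleys* have equal weights, (5) gives
$$\mathbb EY_k\to\frac1y\sum_{g\ge1}\frac{(1-e^{-y})^g}{g^k}<1 .$$
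This is the zero temperature overlap of the DREM, averaged over its phase. If the optimal *assignments* have equal weights, Theorem 2 gives $Y_k\to1$. The lattice structure remains visible in the backbone, whose size varies by order $N$ from one formula to another.

Because the phase is uniform, the law of the levels does not oscillate with $N$. We expect oscillations to return in regular models whose ground state energy has bounded fluctuations, but the gadgets of Section 3 are not available there. The proofs also leave open small $K$, the immediate neighbourhood of the satisfiability threshold, and densities high enough for one step to be unstable.
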